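# The Nelder-Mead method can circle forever on a strongly convex function with Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a strongly convex function of two variables with Lipschitz continuous gradient and an initial triangle for which the standard Nelder-Mead method does not converge. The triangles accumulate at every point of a circle, although the only stationary point is its center. Their diameters can decrease like $k^{-\beta}$ for any prescribed $\beta\in(1/2,1]$. The example also gives a lower bound for a convergence theorem of Galántai, which in the plane requires the number of certain contracting steps to exceed $\kappa=6$ times the number of other steps by a linearly growing margin. No $\kappa<1$ is sufficient, even for strongly convex functions with Lipschitz gradient.

**Keywords** Nelder-Mead simplex method · Strong convexity · Nonconvergence

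**Mathematics Subject Classification** 65K10 · 90C56

## 1 Introduction

We consider the Nelder-Mead method [9] for the problem
$$f(z)\to\min\qquad(f:\mathbb R^2\to\mathbb R),$$
in the form given in [7] and with the standard coefficients. An iteration starts from a triangle $S=[z_1,z_2,z_3]$ whose values $f_i=f(z_i)$ satisfy $f_1\le f_2\le f_3$. With $z_c=(z_1+z_2)/2$, the trial points $z_r,z_e,z_{oc},z_{ic}$ are $z_c+\alpha(z_c-z_3)$ for $\alpha=1,2,\frac12,-\frac12$. The operations are the following.

| Operation | Condition | New triangle |
|---|---|---|
| $\mathsf E$ | $f_e<f_r<f_1$ | $[z_e,z_1,z_2]$ |
| $\mathsf R_1$ | $f_r<f_1$, $f_r\le f_e$ | $[z_r,z_1,z_2]$ |
| $\mathsf R_2$ | $f_1\le f_r<f_2$ | $[z_1,z_r,z_2]$ |
| $\mathsf O_j$ | $f_2\le f_r<f_3$, $f_{oc}\le f_r$ | $z_3$ is removed and $z_{oc}$ is sorted into position $j$ |
| $\mathsf I_j$ | $f_{ic}<f_3\le f_r$ | $z_3$ is removed and $z_{ic}$ is sorted into position $j$ |

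In all other cases the triangle is shrunk towards $z_1$. We write $S^{(k)}$ for the triangle after $k$ iterations.

In 1998 Lagarias, Reeds, Wright and Wright [7] proved that $\operatorname{diam}S^{(k)}\to0$ if $f$ is strictly convex with bounded level sets and $S^{(0)}$ is nondegenerate. They left open whether the triangles must converge to a point.

In the same year McKinnon [8] found strictly convex functions for which the triangles converge to a nonstationary point.

In 2012 Lagarias, Poonen and Wright [6] proved convergence to the minimizer for the method without expansions, when $f$ is $C^2$ with positive definite Hessian and bounded level sets. They recorded the question of [7] as unresolved.

In 2021 Galántai [4] obtained a sufficient condition for convergence to a point from the theory of infinite matrix products. Let $t_1(k)$ count the shrinks and the operations $\mathsf O_1,\mathsf O_2,\mathsf I_1,\mathsf I_2$ among the first $k$ steps, and let $t_2(k)=k-t_1(k)$. By Theorem 9 of [4], the vertices converge geometrically to a common point if
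$$t_1(k)\ge\mu k+\kappa\,t_2(k)\qquad(k\ge k_0)\tag{1}$$
for some $\mu>0$. The norm computed in [4] gives $\kappa=6$ in the plane.

Our purpose is to show how far such a condition can be weakened when $f$ is well behaved. For every $\kappa\in[0,1)$, Theorem 1 provides a strongly convex function with Lipschitz gradient and a run that satisfies (1) and accumulates on a whole circle. Thus the question of [7] has a negative answer even in this class.

Spiraling counterexamples are known for descent methods on nonconvex functions [1], and for several algorithms on smooth convex functions with many minimizers [2]. In our example the minimizer is unique and the gradient has norm one on the limit set. We use the eigenvectors of repeated inside contractions and the steep wall from [8], the eigenvectors of repeated expansions from Example 1 of [4], and the local model $y+x^2/2$ from [6].

Sections 2–4 concern functions $y+g(x)$ with $g$ convex and piecewise affine. Section 2 shows that a corner of $g$ turns a thin triangle. Section 3 uses such turns to follow a parabola. Each turn increases a quantity that we call the core size, and Section 4 shows how to decrease it again. This keeps the rescaled triangles in a compact set, which yields both strong convexity and the Lipschitz bound in Section 5. Numerical data are collected in the Appendix.

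## 2 Two forms of a triangle and the turn

Words of operations are read from left to right. A finite run is *strict* if the conditions of its operations and the orderings of its triangles hold with strict inequalities. A strict run keeps its word under small perturbations of the function values involved.

For a vector $w=(w_x,w_y)$ with $w_x\ne0$, call $\sigma(w)=-w_y/w_x$ its *descent slope*. If $f=y+g(x)$, then
$$f(z+w)-f(z)=\int_{z_x}^{z_x+w_x}\bigl(g'(x)-\sigma(w)\bigr)\,dx.\tag{2}$$
The method is affine invariant. We may therefore translate, scale either axis by a positive factor, and shear the $y$-coordinate, changing $g$ accordingly. Constants in $O(\cdot)$ and $\asymp$, and those denoted by $c,C$, are absolute unless stated otherwise.

Let
$$r=\frac{\sqrt{33}-1}8\approx0.593070,\quad m=\frac{\sqrt{33}+1}8\approx0.843070,\quad\lambda=\frac1r,\quad\chi=\frac mr\approx1.421535,$$
and define
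$$F(p;u,v)=[\,p,\ p-u-v,\ p-(1+r)u-(1-m)v\,],$$
$$D(p;u,v)=[\,p,\ p+ru-mv,\ p-u-v\,].$$
Every ordered triangle has a unique representation of each form. By its *edges* we mean $e=z_1-z_2$ and $e'=z_2-z_3$. Then
$$z_r=z_1+e',\qquad z_e=z_r+\tfrac12e+e'.\tag{3}$$

**Lemma 1** *The operations act as follows:*
$$F(p;u,v)\,\mathsf E=F(p+\lambda u-v/m;\ \lambda u,\ -v/m),$$
$$F(p;u,v)\,\mathsf R_2=D(p;u,v),\qquad D(p;u,v)\,\mathsf I_2=D(p;-ru,mv).$$

*Proof* Substitute, using $m-r=\frac14$ and $mr=\frac12$. □

For $u_xv_x\ne0$ define the *aperture* and the *core size* by
$$A(u,v)=\sigma(u)-\sigma(v)=\frac{\det(u,v)}{u_xv_x},\qquad\nu(u,v)=|v_x|^{\gamma_0}|u_x|^{1-\gamma_0},$$
where $\gamma_0=\log\lambda/\log\chi>1$. All three transformations of Lemma 1 preserve $\sigma(u)$, $A$ and $\nu$.

**Lemma 2** *Let $u=(1,0)$ and $v=(-\delta,-1)$ with $-0.01\le\delta\le0.0548$, and let $V(x,y)=y+1.6|x|$.*

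*(i) The run for $V$ from $D(0;(-\lambda)^ku,m^{-k}v)$ begins with $\mathsf I_2^k$, and this part is strict. In each of its comparisons, the point with the larger value also has the larger $|x|$.*

*(ii) From $D(0;u,v)$ the run continues strictly with the word $\mathsf O_2\mathsf E\mathsf R_2\mathsf E^4$, which we call the turn. It reaches a triangle $F(p';u',v')$ with*
$$u'\approx0.466001\,u+8.490022\,v,\qquad v'\approx1.756072\,u-2.341001\,v.\tag{4}$$

*(iii) There is a constant $C_0$ with the following property. Suppose that $g$ is convex, $g(x)=1.6|x|$ on $[-C_0,C_0]$, and $g'\le\sigma(u')-A(u',v')/50$ on $(-\infty,X)$. Then for $y+g(x)$ the turn is followed by strict expansions as long as the expansion points have abscissa at most $X$. After a bounded number of steps, which take place in $|x|\le C_0$, each expansion point lies to the right of all earlier points of this run.*

*Proof* (i) Put $q_k=-(-\lambda)^ku-m^{-k}v$. The triangle is $[0,q_{k-1},q_k]$ and its reflection point is $q_{k-1}-q_k$. For $k\ge-1$ the ordinates of the $q_k$ are positive. Their abscissae alternate in sign and have the increasing moduli $\lambda^k-(-1)^k\delta m^{-k}$. Hence
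$$m^k\bigl(V(q_k)-V(q_{k-1})\bigr)=1.6(1-r)\chi^k+1-m-1.6(-1)^k(1+m)\delta>0\quad(k\ge0),$$
$$m^k\bigl(V(q_{k-1}-q_k)-V(q_k)\bigr)=1.6r\chi^k-(2-m)+1.6(-1)^km\delta>0.1\quad(k\ge1).$$
Together with Lemma 1 this proves (i).

(ii) The table in the Appendix lists all trial points and enclosures of their values. The edges of the last triangle are $u'+v'$ and $ru'-mv'$, which gives (4).

(iii) By the table, both of these edges lie in the convex cone $\{V<0\}$. Since $V$ is sublinear, (3) shows that the next step for $V$ is a strict expansion. The new edges $\frac12e+2e'$ and $e$ lie in the same cone, so all later steps for $V$ are strict expansions.

By (4), $u'_x$ and $A(u',v')$ have positive lower bounds; see also (5) below. The successive edges are $\lambda^iu'+(-m)^{-i}v'$. After a bounded number of steps they point to the right, grow geometrically, and have descent slopes greater than $\sigma(u')-A(u',v')/50$. Choose $C_0$ to cover the initial steps. For the later ones apply (2) and (3). □

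Now let $u_x>0$ and $\det(u,v)<0$, and put
$$s=-\det(u,v)/u_x^2,\qquad\delta=-v_x/u_x.$$
Thus $s=\delta A$ when $v_x\neq0$. The map $(x,y)\mapsto p+u_x(x,\ sy-\sigma(u)x)$ carries Lemma 2 to $D(p;u,v)$. The corresponding function $g$ has a corner at $p_x$ with slopes $\sigma(u)\pm\theta$, where $\theta=1.6s$.

Write $\Delta=\sigma(u')-\sigma(u)$, and let $A',\nu'$ be the aperture and core size after the turn. Formula (4) gives
$$\Delta=\frac s{d_0-\delta},\qquad A'=\Delta+\frac s{d_1+\delta},\qquad d_0\approx0.0548881,\quad d_1\approx0.7501373.\tag{5}$$
In particular, $A'\asymp s$ and $\nu'\asymp u_x$.

Two steps $\mathsf I_2$ multiply $\delta$ by $\chi^2\approx2.020762$. A small positive $\delta$ can therefore be brought into either of the intervals
$$[0.0271,\ 0.0271\chi^2)\quad\text{or}\quad[0.0132,\ 0.0132\chi^2).$$
We call the resulting turn *opening* or *closing*, respectively. Both intervals lie in the range of Lemma 2. Since $A'/A$ increases with $\delta$, evaluation of (5) at the endpoints yields
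$$1.01\le A'/A\le500\ \text{ (opening)},\qquad0.3\le A'/A\le0.98\ \text{ (closing)}.\tag{6}$$
In both cases
$$A\le3.16\Delta,\quad\Delta<A'\le1.06\Delta,\quad A/50<\theta<A/11,\quad\theta\le0.07\Delta,\quad2\le\nu'/\nu\le C.\tag{7}$$
The last lower bound follows from $0<u'_x<u_x$ and $v'_x>30|v_x|$.

## 3 Sequences of turns

**Definition 1** An *entry* is a quadruple $(p,u,v,l)$, where $l$ is an affine function of $x$ with slope $b$, such that
$$u_x>0,\qquad v_x\ne0,\qquad A>0,\qquad A/11\le\sigma(u)-b\le A/9.$$
A *passage* from $(p,u,v,l)$ to $(p',u',v',l')$ consists of a convex function $g$ with finitely many affine pieces and a strict run for $y+g(x)$ from $F(p;u,v)$ to $F(p';u',v')$, such that:

- the run ends with an expansion;
- $g=l$ on $(-\infty,p_x]$, and $g=l'$ on a neighborhood of $[p'_x-2u'_x,\infty)$;
- all vertices and evaluated trial points other than $p'$ have abscissae in $(p_x-2u_x,\ p'_x)$.

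Consecutive passages can be joined by using the first function to the left of the common point and the second to its right.

### 3.1 The construction of a passage

Start with an entry and numbers $\bar\ell_1,\dots,\bar\ell_J,\bar\ell$ satisfying
$$\bar\ell_1=10u_x,\qquad0.995\,\bar\ell_j\le\bar\ell_{j+1}\le\bar\ell_j,\qquad\bar\ell\ge2\bar\ell_J.$$
For $j=1,\dots,J$ prescribe the following operations.

1. Expand until $v_x<0$ and $\bar\ell_j/\lambda^2<u_x\le\bar\ell_j$. Denote the current values of $p_x,u_x,\sigma(u),A$ by $x_j,\ell_j,\sigma_j,A_j$.
2. Apply $\mathsf R_2$, an even number of steps $\mathsf I_2$, and an opening or a closing turn. Its parameters are $\theta_j$ and $\Delta_j=\sigma_{j+1}-\sigma_j$.

The type of the turn may depend on $x_j,\sigma_j,A_j$. After turn $J$, expand until $\bar\ell\le u_x\le2\bar\ell$.

Let $\xi_0$ be the initial value of $p_x$, and let $\xi_j=x_j+0.6\ell_j$. Continue $l$ to the right of $\xi_0$ by setting
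$$g'=\begin{cases}\sigma_j-\theta_j&\text{on }(\xi_{j-1},x_j),\\ \sigma_j+\theta_j&\text{on }(x_j,\xi_j),\\ \sigma_{J+1}-A_{J+1}/10&\text{on }(\xi_J,\infty).\end{cases}$$

**Lemma 3** *Fix $J_0$. If the initial ratio $\nu/u_x$ is sufficiently small, depending only on $J_0$, then every such construction with $J\le J_0$ is a passage. Moreover,*
$$x_1-\xi_0\le2.5\bar\ell_1,\qquad0.8\bar\ell_j\le x_j-x_{j-1}\le2.5\bar\ell_j\quad(j\ge2),\qquad2u'_x<p'_x-x_J<2.5u'_x.$$

*Proof* Normalize the entry by $p=0$, $u=(1,0)$ and $A=1$, and let $\nu\to0$. The numbers $\ell_j,A_j,\Delta_j,\theta_j$ have positive upper and lower bounds depending only on $J_0$. All core sizes tend to zero by (7).

Hence $v=o(1)$ on arrival at each $x_j$, the number of steps $\mathsf I_2$ there tends to infinity, and the turn takes place within $o(1)$ of the best vertex. Summing the edges produced by the expansions gives
$$x_j-x_{j-1}=\frac{\ell_j}{1-r}+o(1)\quad(j\ge2),\qquad p'_x-x_J=\frac{(1+o(1))u'_x}{1-r},$$
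and $x_1=(\ell_1-1)/(1-r)+o(1)$. Here $1/(1-r)\approx2.4574$ and $\lambda^2\approx2.8431$. This proves the distance estimates. Since $\ell_{j-1}<\lambda^2\ell_j/0.995$, it also gives
$$x_j-\xi_{j-1}>0.74\,\ell_j.\tag{8}$$
For $j=1$ the distance even exceeds $\ell_1$. Thus $g$ is well defined, and it is convex by (7).

The expansions before $x_1$ are strict by (2) and (3). The turns and the other expansions are strict by Lemma 2(ii), (iii) and (7). It remains to check $\mathsf R_2$ and the steps $\mathsf I_2$ at $x_j$.

Put $G(x)=g(x_j+x)-g(x_j)-\sigma_jx$. We have $G(x)\ge\theta_j|x|$, with equality for $|x|\le0.6\ell_j$. A comparison from Lemma 2(i) therefore remains valid whenever its smaller value is taken in this strip. This includes the comparisons that accept $\mathsf R_2$.

There is only one other comparison. In the first step $\mathsf I_2$, the vertex at relative abscissa $-\ell_j+o(1)$ must be better than the reflection point at $(1+r)\ell_j+o(1)$. By (7) and (8),
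$$G(-\ell_j)\le\ell_j(0.74\theta_j+0.26A_j),$$
$$G((1+r)\ell_j)\ge\ell_j\bigl(0.6\theta_j+0.99(\Delta_j-A_{j+1}/10)\bigr).$$
By (7) the second bound exceeds the first by more than $0.05\ell_j\Delta_j$. The values of $y+\sigma_jx$ at the two points differ by $o(1)$, so the comparison is strict.

The points used at corner $j$ lie within $1.6\ell_j$ of it in abscissa. The distance formulas and $u'_x\ge2\bar\ell_J$ now give the remaining conditions of Definition 1. □

Call $\mathsf R_1$, $\mathsf R_2$ and $\mathsf I_3$ *exceptional* operations. Each corner uses two exceptional operations. If the core size on arrival is $\nu_j$, the number of steps $\mathsf I_2$ at that corner is
$$\log_\lambda(\ell_j/\nu_j)+O(1),\tag{9}$$
because $u_x\asymp\nu_j$ when the turn begins.

### 3.2 Following a parabola

To *recenter* an entry with $p_x=X$, replace $p$ by $0$, each vector $w\in\{u,v\}$ by $(w_x,w_y+Xw_x)$, and $l(x)$ by $l(X+x)-Xx-X^2/2$. This preserves $u_x$, $A$, $\nu$ and $\sigma(u)-b$. For a recentered entry with $l(x)=a+bx$ we shall require
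$$|a|\le1,\quad|b|\le1,\quad\eta^2\le u_x\le5\eta^2,\quad\eta^3/10\le A\le1000\eta.\tag{10}$$

**Lemma 4** *Fix $M\ge1000$. For every sufficiently small $\eta>0$ there are $\nu_*>0$ and $C_*$ such that the following holds. From every entry with*
$$0\le p_x\le1,\quad|l(p_x)|\le2,\quad|b|\le2,\quad\eta^2\le u_x\le M\eta^2,\quad\eta^3/10\le A\le M\eta,\quad\nu\le\nu_*$$
*there is a passage whose recentered final entry satisfies (10) strictly and has $\sigma(u')-b'=A'/10$ and $2\nu\le\nu'\le C_*\nu$. The passage has $J\asymp\eta^{-2}$ turns, with constants depending only on $M$.*

*Proof* Constants in this proof may depend on $M$. For a sufficiently large absolute $X_*$ there is a function $\gamma$ with
$$\gamma(p_x)=l(p_x),\quad\gamma'(p_x)=b,\quad0\le\gamma''\le2,\quad\gamma(x)=x^2/2\ \ (x\ge X_*).$$
Indeed, add to $x^2/2$ the required affine correction multiplied by a smooth cutoff on the scale $X_*$.

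Use the construction above with $\bar\ell_j=\max\{\eta^2,\ 10u_x\cdot0.995^{j-1}\}$. Choose an opening turn if
$$A_j<\eta^3,\qquad\text{or if}\qquad\sigma_j<\gamma'(x_j)\ \text{ and }\ A_j<\eta.$$
Otherwise choose a closing turn. Stop after the first turn with $x_J\ge X_*$, and take $\bar\ell=2\eta^2$.

The distances between corners are of order $\eta^2$, so $J\asymp\eta^{-2}$ and Lemma 3 applies for small $\nu_*$. By (6), always $\eta^3/10\le A_j\le M\eta$. From a bounded index on, $\bar\ell_j=\eta^2$ and $0.3\eta^3\le A_j\le500\eta$.

Let $\varepsilon_j=\sigma_j-\gamma'(x_j)$. Then $\varepsilon_1=O(\eta)$ and
$$\Delta_j-C\eta^2\le\varepsilon_{j+1}-\varepsilon_j\le\Delta_j=O(\eta).$$
Divide the indices into maximal intervals on which $\varepsilon_j\ge0$ or $\varepsilon_j<0$. Each interval begins with $\varepsilon_j=O(\eta)$.

On an interval of the first kind, $A_{j+1}\le0.98A_j+500\eta^3$. The sum of its $\Delta_j$ is therefore $O(\eta+J\eta^3)=O(\eta)$.

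On an interval of the second kind, $A_j$ reaches $\eta$ within $O(\log(1/\eta))$ steps, unless the interval ends first. During these steps $\varepsilon_j$ decreases by $O(\eta^2\log(1/\eta))$. Afterwards $A_j\ge0.3\eta$ and $\Delta_j\ge0.09\eta$, so $\varepsilon_j$ increases.

Thus all $\varepsilon_j$ are $O(\eta)$. It follows that $g'-\gamma'=O(\eta)$ and $g-\gamma=O(\eta)$ on $[p_x,p'_x]$. The recentered final entry has $a,b=O(\eta)$. The bounds on $\nu'$ follow from (7). □

## 4 Reduction of the core size

The next lemma makes the core size arbitrarily small while changing lengths and apertures by bounded factors. The triangle first contracts in front of a steep wall. The wall is formed by corners at which the same run turns later, so the triangle can pass it.

**Lemma 5** *There are constants $M_0\ge1$ and $\nu_0>0$ with the following property. From every entry $\omega$ with $\nu\le\nu_0u_x$, and for every sufficiently large $n$, there is a passage to an entry with*
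$$0<p'_x-p_x\le M_0u_x,\quad u_x\le u'_x\le M_0u_x,\quad A\le A'\le M_0A,\quad0\le b'-b\le M_0A,$$
*and $\nu'\le C_\omega10^{-n}$. It contains at most $4n+C_\omega$ exceptional operations. Here $C_\omega$ does not depend on $n$.*

*Proof* Normalize the initial triangle to $F(0;(1,0),(\varepsilon,\varepsilon))$. Then $A=1$, $-1/9\le b\le-1/11$, and $\varepsilon\ne0$ is smaller in modulus than an absolute constant of our choice. We keep $\varepsilon$ fixed, and $o(1)$ refers to $n\to\infty$. We first prescribe the operations and then construct $g$.

**Step 1: the operations.** For a triangle $D(p;u,v)$ put $\zeta=u_x/v_x$. Its edges are
$$e=-ru+mv,\qquad e'=(1+r)u+(1-m)v.\tag{11}$$
The operation $\mathsf I_2$ replaces $\zeta$ by $-\zeta/\chi$. The operation $\mathsf R_1$ interchanges the edges, and $\mathsf I_3$ replaces $e'$ by $e'/2-e/4$. Consequently $D(p;u,v)\mathsf R_1\mathsf I_3^3=D(p+e';\hat u,\hat v)$, where
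$$\hat u\approx-0.626745\,u+0.004412\,v,\qquad\hat v\approx1.448713\,u+0.189245\,v.\tag{12}$$
The determinant of this substitution is $-1/8$. Let $\psi(\zeta)=\hat u_x/\hat v_x$ be the induced decreasing fractional linear map. For $|\zeta|\le0.0032$,
$$0.184<\hat v_x/v_x<0.194,\qquad0<\psi<0.035,\qquad|\psi'|<4.$$

A *loop* is a word $\mathsf R_1\mathsf I_3^3\mathsf I_2^j$ with $j\ge6$, or the word $\mathsf I_2^{16}$. On $|\zeta|\le0.0032$, each loop acts on $\zeta$ with Lipschitz constant less than $1/2$ and multiplies $v_x$ by a positive factor less than $0.07$.

The *exit word* is $\mathsf R_2\mathsf I_3\mathsf I_2\mathsf I_2\mathsf I_3$. Suppose that before it $e_x=1$ and $e'_x=t$. Relative to the best vertex, its five new vertices have the abscissae
$$t,\qquad\frac{t-2}4,\qquad\frac{3t-2}8,\qquad\frac{19t-2}{32},\qquad\frac{43t-18}{128}.$$
For $t=(8+18r)/(76+43r)$ these are approximately
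$$0.18399,\quad-0.45400,\quad-0.18100,\quad0.04674,\quad-0.07882,\tag{13}$$
and the ratio of the last two is exactly $-r$. The resulting triangle $D(\bar p;\bar u,\bar v)$ then has $\bar u_x>0$ and $\bar v_x=0$. By (11), this value of $t$ corresponds to
$$\zeta^\dagger=\frac{mt-1+m}{1+r+rt}\approx-0.001066.$$

We choose $n$ loops backwards from $\zeta_n^*=\zeta^\dagger$. This is a covering argument of the kind used for blenders [3]. Let $Z=[-0.0025,0.0025]$. Then
$$\psi(Z)\supset[0.0148,0.0322],\qquad0.0322/0.0148>\chi^2,\qquad0.0148/0.0025>\chi^5.$$
For every nonzero $\zeta^*_{i+1}\in Z$ there are therefore $j\ge6$ and $\zeta_i^*\in Z$ with $\psi(\zeta_i^*)=(-\chi)^j\zeta^*_{i+1}$. If $\zeta^*_{i+1}=0$, take $\zeta_i^*=0$ and the loop $\mathsf I_2^{16}$. In this way we obtain loops $\mathsf L_i$ that map $\zeta_i^*$ to $\zeta^*_{i+1}$ for $0\le i<n$.

Apply to the initial triangle the word
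$$\mathsf I_3\,\mathsf I_2^{j_0}\,\mathsf L_0\cdots\mathsf L_{n-1}\tag{14}$$
and then the exit word. Each $\mathsf I_2$ reverses orientation, so we can choose $j_0\in\{20,21\}$ to make $\det(\bar u,\bar v)<0$.

After the first $\mathsf I_3$ we have $v_x>0$, and $\zeta$ is close to $-0.0726$; in particular $|\zeta|<0.08$. Let $u_i,v_i,\zeta_i$ and $h_i=(v_i)_x$ be the values before $\mathsf L_i$, or before the exit word when $i=n$. Then $|\zeta_0|<10^{-4}$, and (12) gives $|\zeta_1|<0.003$. Induction yields
$$|\zeta_i-\zeta_i^*|\le0.0026\cdot2^{-i},\qquad|\zeta_i|\le0.0032,\qquad0<h_{i+1}<0.07h_i.$$
In particular, $\zeta_n=\zeta^\dagger+o(1)$. By (11), every triangle of (14) has $e_x\asymp e'_x\asymp w$, where $w=e_x+e'_x>0$ is its width. The widths do not increase, and one step decreases them by at most a bounded factor.

**Step 2: the position of the wall.** Let $W$ be the abscissa of the point accepted in the first step of the exit word. The *rejected points* of (14) are the reflection points of its contractions and the expansion points of its steps $\mathsf R_1$. We claim that
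$$\text{every rejected point has abscissa at least }W+cw.\tag{15}$$

Suppose a reflection is accepted at stage $i$, when the best vertex is $p$. The accepted point lies to the right of $p$ by
$$\alpha_i=\bigl(1-m+(1+r)\zeta_i\bigr)h_i\in(0.15h_i,\ 0.163h_i).$$
Summing over the later reflections gives
$$W-p_x\le\alpha_i+0.013h_i<0.176h_i.$$
The expansion point lies more than $0.4h_i$ to the right of $p$, so it satisfies (15).

Now consider a step $\mathsf I_2$ that occurs $k$ steps before the next accepted reflection, at stage $i$. Its reflection point lies to the right of $p$ by
$$e'_x=\bigl((1-m)m^{-k}+(1+r)(-\lambda)^k\zeta_i\bigr)h_i.$$
For $k=1$ this exceeds $\alpha_i+0.015h_i$. For $k=2$ it exceeds $0.2h_i$. For $k\ge3$ the current value of $\zeta$ is at least $-0.025$, and hence $e'_x\ge0.117m^{-k}h_i>0.195h_i$. The only possible exceptions are the first four steps $\mathsf I_2$ of (14). There $\zeta\ge-0.08$ and $k\ge17$, so $e'_x\ge0.029m^{-17}h_i>0.195h_i$ again.

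This proves (15) for $\mathsf I_2$. A step $\mathsf I_3$ keeps the best vertex, decreases $e'_x$, and is followed within three steps by $\mathsf I_2$. Hence (15) holds for it as well.

**Step 3: the slopes.** Put $\tau=|\det(u,v)|/v_x^2$, and let $\tau_i$ be its value at stage $i$. Then $\tau_0\asymp|\varepsilon|$. A step $\mathsf I_2$ preserves $\sigma(v)$ and divides $\tau$ by $\chi$. By (12), the word $\mathsf R_1\mathsf I_3^3$ changes $\sigma(v)$ by at most $8\tau$ and multiplies $\tau$ by at most $4$. Thus
$$\tau_i\le2^{-i}\tau_0,\qquad|\sigma(v_n)-\sigma(v_0)|\le16\tau_0.$$

Edges have descent slopes $\sigma(v)+O(\tau)$, also during $\mathsf R_1\mathsf I_3^3$. Likewise $\bar\sigma:=\sigma(\bar u)=\sigma(v_n)+O(\tau_n)$. Since $4\chi^{-j}\le2^{-(j+4)/10}$ for $j\ge6$, the edges of the $k$th triangle of (14) have descent slopes
$$\bar\sigma+O(|\varepsilon|2^{-k/10}).\tag{16}$$
Taking $k=0$ shows that $\bar\sigma=O(|\varepsilon|)$.

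The formulas of Step 1 hold with any linear functional in place of the abscissa. Apply them to the functional that takes the values $\zeta_0^*$ and $1$ on $u_0$ and $v_0$. It vanishes on $\bar v$, so $\bar v$ is parallel to $u_0-\zeta_0^*v_0$. Hence either $\bar v_x=0$ or
$$|\sigma(\bar v)-\sigma(v_0)|=\frac{\tau_0}{|\zeta_0-\zeta_0^*|}\ge300\tau_0.$$
For large $n$ we conclude that
$$\bar v_x=0\quad\text{or}\quad|A(\bar u,\bar v)|\ge c|\varepsilon|.\tag{17}$$
On the other hand, $-\det(\bar u,\bar v)/\bar u_x^2=O(\tau_n)=o(1)$.

**Step 4: the function to the right of $\bar p$.** Let $K\ge1$ be a large absolute constant. Let $N$ be large depending on $K$ and $\varepsilon$, but not on $n$.

Follow the exit word by $\mathsf I_2^k$, where $k$ is even and chosen so that $N^{-2}\le s<\chi^2N^{-2}$. Then $k\to\infty$ with $n$, and $|\delta|\le0.01$ by (17). Perform the turn, with slopes $\bar\sigma\pm\theta$ at $\bar p_x$ and $\theta=1.6s$. Then expand until $h_n/N\le u_x\le2h_n/N$. At $\bar p_x+0.3h_n/N$ change the slope of $g$ to $\sigma(u)-A/10$, which is an increase by (5).

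We have reached an entry with $A\asymp N^{-2}$ and $\nu=O(\lambda^{-k}h_n)=o(h_n/N)$. Continue by Lemma 3 with constant $\bar\ell_j$.

- While $x_j\le W$, choose an opening turn exactly when $A_j<N^{-2}$. This uses $O(N)$ turns, all with $A_j\asymp N^{-2}$. Hence $g'\le\bar\sigma+O(1/N)$ on $(\bar p_x,W)$.
- Afterwards use opening turns until $A_{J+1}\ge K$. This uses $O(\log(KN))$ turns.

Finish with $\bar\ell=1$. The number of turns is bounded independently of $n$, so Lemma 3 applies for large $n$. By (6) and (7), the final slope satisfies $0.8K\le b'-\bar\sigma\le CK$. It is attained to the right of
$$\xi_J\le W+O\bigl(h_nN^{-1}\log(KN)\bigr).\tag{18}$$

**Step 5: the function to the left of $\bar p$.** Write $G(x)=g(\bar p_x+x)-g(\bar p_x)-\bar\sigma x$, and recall that $W-\bar p_x=\alpha_n$. Define $G(x)=G(-x)$ on $[-\alpha_n,0]$. Continue with unchanged slope to $-h_n$, and with slope $b-\bar\sigma\le-1/12$ beyond that point.

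The function $g$ is convex for large $N$. Since $\zeta^\dagger\ne0$, the last loop contains a reflection, so $\bar p_x\ge\alpha_{n-1}>2h_n$. After adding a constant we therefore have $g=l$ on $(-\infty,0]$.

**Step 6: strictness.** The triangles of (14) lie in $x\le\bar p_x$, where $g'\le\bar\sigma-\theta$. We check that $f$ decreases along their edges.

If an edge has horizontal length at least $2h_n$, the mean of $g'$ over it is at most $\bar\sigma-1/24$. Then (2) and (16) apply because $|\varepsilon|$ is small. A shorter edge occurs only after a number of steps that tends to infinity with $n$. Its descent slope is $\bar\sigma+o(1)$, and (2) applies because $\theta\ge N^{-2}$. Thus all these triangles are strictly ordered. Convexity gives $f_{ic}<f_3$.

For a rejected point $z$, the vector $z-z_3$ is a positive multiple of $e+2e'$ with horizontal length at most $3w$. The integrand in (2) is at least $-1$ along this segment. By (15) and (18), for large $N$ it is at least $0.8K-1$ on a part of horizontal length $cw/2$. Hence $f(z)>f_3$ if $K\ge20/c$. This verifies (14).

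Next consider the exit word and $\mathsf I_2^k$. Let $\tilde G$ be the even function that agrees with $G$ on $[-h_n,\alpha_n]$ and is affine for $x\ge\alpha_n$. Then $G\ge\tilde G$, with equality at the vertices of all triangles produced by these steps. It suffices to check the comparisons for $\tilde G$.

They hold for $\theta|x|$. For the exit word this follows from (13): the values of $y+\bar\sigma x$ differ by $o(h_n)$, and the two worse vertices lie on opposite sides of the best one, so each rejected reflection is farther out than both. For $\mathsf I_2^k$ it follows from Lemma 2(i). In every comparison the larger value belongs to the larger $|x|$. Since $\tilde G(x)-\theta|x|$ is nondecreasing in $|x|$, the comparisons hold for $\tilde G$.

The remaining steps are strict by Lemmas 2 and 3. The points of (14) have abscissae in $(-2,2)$, while $2<p'_x<6$. We have therefore constructed a passage, with $1\le u'_x\le2$ and $K\le A'\le500K$. The number of turns is bounded independently of $n$, and $h_n=O(0.07^n)$. This gives the bound on $\nu'$. Each loop contains at most four exceptional operations. □

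## 5 The nonconvergence of the Nelder-Mead method

We first select a compact family of passages that can be repeated indefinitely. We then place them along a spiral.

### 5.1 A compact family of passages

**Lemma 6** *For every $\vartheta>0$ there are $\eta\in(0,0.1)$ and $0<\nu_1<\nu_2$ with the following property. Let $\mathcal K\subset\mathbb R^6$ be the compact set of entries $(u,v,a,b)$ with $p=0$ that satisfy (10) and $\nu_1\le\nu\le\nu_2$. From each entry of $\mathcal K$ there is a passage whose recentered final entry lies in the interior of $\mathcal K$. Its number of exceptional operations is at most $\vartheta$ times its number of steps $\mathsf I_2$.*

*Proof* Apply Lemma 4 with $M=1000M_0$ and small $\eta$. Then take $\nu_2$ sufficiently small.

If $\nu\le\nu_2/(2C_*)$, use Lemma 4. The new core size lies in $[2\nu,\nu_2/2]$. The bound on exceptional operations follows from (9) when $\nu_2$ is small.

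If $\nu_2/(2C_*)\le\nu\le\nu_2$, use Lemma 5 and then Lemma 4. For large $n$ the final core size is less than $\nu_2$. There are $4n+O(1)$ exceptional operations as $n\to\infty$. By (9), each of the at least $c\eta^{-2}$ corners of the second passage uses at least $n$ steps $\mathsf I_2$. The required bound holds if $\eta$ was chosen small enough for $\vartheta$.

A passage persists under small changes of its initial entry: keep the word and add the change of $l$ to $g$. The entries of the second case form a compact set. Finitely many compact neighborhoods, each with one word, therefore cover it. The resulting core sizes have a positive lower bound. Choose $\nu_1>0$ smaller than this bound and smaller than $\nu_2/(2C_*)$. □

Apply the same covering argument to all of $\mathcal K$. We obtain a selection of passages with the following uniform properties, where constants from now on may depend on $\vartheta$.

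**(U)** The numbers of steps and of affine pieces, the slopes of $g$, and the coordinates of all points are bounded. The widths of the triangles, the advance $p'_x$, and the decrease of the best value have positive lower bounds. All comparisons and all strict conditions of Definition 1 hold with a fixed positive margin. The recentered final entries have a fixed positive distance from the complement of $\mathcal K$.

### 5.2 The nonconvergence theorem

**Theorem 1** *For every $\kappa\in[0,1)$ there is a constant $L$ with the following property. For every $\beta\in(1/2,1]$ and $\varepsilon>0$ there are a function $f:\mathbb R^2\to\mathbb R$ and a nondegenerate initial triangle such that:*

*(i) $f$ is strongly convex with modulus $1/L$, and $\nabla f$ is $L$-Lipschitz;*

*(ii) $f(z)=\|z\|^2/2$ on the closed unit disk, $f$ is $C^\infty$ off the unit circle, and $\|\nabla f(z)-z\|\le\varepsilon$ everywhere;*

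*(iii) the set of accumulation points of each vertex sequence of the Nelder-Mead run is the unit circle;*

*(iv) $\operatorname{diam}S^{(k)}\asymp k^{-\beta}$, with constants depending on the example;*

*(v) condition (1) holds for some $\mu>0$ and $k_0$.*

*Proof* Choose $\vartheta>0$ with $\kappa(1+2\vartheta)<1$ and fix passages satisfying (U). For $\varphi\ge-1/2$ let $h(\varphi)=\epsilon_*H(\varphi)$, where
$$H(\varphi)=e^{-\varphi}\quad(\beta=1),\qquad H(\varphi)=\bigl(1+(1-\beta)\varphi\bigr)^{-\beta/(1-\beta)}\quad(\beta<1).$$
The function $H$ is decreasing and integrable, and $|H'|,|H''|\le H$. The small number $\epsilon_*>0$ will be chosen last. The constants in Steps 1–3 do not depend on $\beta$ or $\epsilon_*$.

**Step 1: the spiral.** Identify the plane with $\mathbb C$ and write $z=e^{\varrho+\mathrm i\varphi}$, following the argument continuously along the run. We define points $Z_j=e^{\varrho_j+\mathrm i\varphi_j}$, entries $\omega_j\in\mathcal K$ and a function $U(\varphi)$ recursively. Begin with $Z_0>0$, $\varphi_0=0$ and an entry with $l\equiv1/2$.

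Put $h_j=h(\varphi_j)$ and use the affine chart
$$\Phi_j(x,y)=Z_j(1+h_j^2y+\mathrm ih_jx).$$
On bounded sets of $(x,y)$,
$$\varphi=\varphi_j+h_jx+O(h_j^3),\qquad\varrho=\varrho_j+h_j^2(y+x^2/2)+O(h_j^4).\tag{19}$$
Map the passage from $\omega_j$ into the plane by $\Phi_j$. If its function is $g_j$ and its final best vertex is $p'$, put $Z_{j+1}=\Phi_j(p')$ and
$$U(\varphi)=h_j^2\left(g_j(x)-\frac{x^2}2\right),\qquad x=\frac{\varphi-\varphi_j}{h_j},\qquad\varphi_j\le\varphi\le\varphi_{j+1}.\tag{20}$$

The entry $\omega_{j+1}$ consists of the final triangle, expressed in the chart $\Phi_{j+1}$, and the affine function that equals $x^2/2+h_{j+1}^{-2}U(\varphi_{j+1}+h_{j+1}x)$ for small $x\le0$.

We have $h_{j+1}/h_j=1+O(h_j)$. The linear part of $\Phi_{j+1}^{-1}\Phi_j$ differs by $O(h_j)$ from the shear $(w_x,w_y)\mapsto(w_x,w_y+p'_xw_x)$. Thus $\omega_{j+1}$ differs by $O(h_j)$ from the recentered final entry. By (U) it belongs to $\mathcal K$ if $\epsilon_*$ is small, and the recursion continues forever. Since $\varphi_{j+1}-\varphi_j\asymp h_j$, we have $\varphi_j\to\infty$.

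For $\varphi\le0$ use (20) with $j=0$, replacing $g_0$ by a smooth convex function equal to $1/2$ on $[-1/2,0]$ and to $x^2/2$ on $(-\infty,-2]$. Then $U=0$ for $\varphi\le-2h_0$.

The function $U+\varphi^2/2$ is convex. By Definition 1 and (U), formula (20) is valid at the arguments of all points of passage $j$, including those preceding $\varphi_j$. At these points (19) gives
$$\varrho+U(\varphi)=\varrho_j+h_j^2\bigl(y+g_j(x)+O(h_j^2)\bigr).\tag{21}$$
Hence $\varrho+U(\varphi)$ satisfies all comparisons of passage $j$ with margin $ch_j^2$.

**Step 2: smoothing.** By (U), $U=O(h^2)$ and $U'=O(h)$. Each passage contributes a bounded number of upward jumps of $U'$, each of size $O(h)$.

Fix a smooth convex function $B$ with $B(x)=|x|$ for $|x|\ge1$, and let $0<\tau<1$. At a jump of size $d$ at $\xi$, add to $U$ the function
$$\frac d2\left(\tau h(\xi)\,B\!\left(\frac{\varphi-\xi}{\tau h(\xi)}\right)-|\varphi-\xi|\right).$$
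After treating all jumps, multiply by $1-\tau$. The resulting smooth function $\tilde U$ satisfies
$$|\tilde U-U|\le C\tau h^2,\qquad\tilde U'=O(h),\qquad-(1-\tau)\le\tilde U''\le C/\tau.\tag{22}$$
Fix $\tau$ so small that $\varrho+\tilde U(\varphi)$ still satisfies the comparisons with a margin of order $h_j^2$.

**Step 3: extension to the plane.** Put $\Gamma_j=\varrho_j+U(\varphi_j)$. By (U) and (21),
$$\Gamma_j-\Gamma_{j+1}\asymp h_j^2\asymp\int_{\varphi_j}^{\varphi_{j+1}}h.$$
Since $h$ is integrable, the $\Gamma_j$ decrease to a finite limit. Rescale $Z_0$ to make this limit zero.

Interpolate the values $\Gamma_j$ at the $\varphi_j$ by rescaled copies of one smooth monotone step function that is constant near its endpoints. Extend by a constant for $\varphi\le0$. This gives a smooth function $\Gamma$ with
$$0<\Gamma\le C\epsilon_*\int_0^\infty H,\qquad\Gamma'=O(h),\qquad\Gamma''=O(1),$$
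and, for some $c_1>0$,
$$\Gamma(\varphi)-\Gamma(\varphi+2\pi)\ge3c_1h(\varphi).$$
Consequently the band $|\varrho-\Gamma(\varphi)|\le c_1h(\varphi)$ lies outside the closed unit disk, and its successive windings are disjoint. All points of the run satisfy $\varrho-\Gamma(\varphi)=O(h^2)$.

Fix a smooth $\Omega:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Define
$$Q(z)=\Omega\!\left(\frac{\varrho-\Gamma(\varphi)}{c_1h(\varphi)}\right)\tilde U(\varphi)$$
on the band, and $Q=0$ elsewhere. The cutoff factor, denoted by $\tilde\Omega$, satisfies
$$\tilde\Omega_\varphi=O(1),\qquad\tilde\Omega_\varrho,\ \tilde\Omega_{\varrho\varphi},\ \tilde\Omega_{\varphi\varphi}=O(h^{-1}),\qquad\tilde\Omega_{\varrho\varrho}=O(h^{-2}).$$
By (22), $Q=O(h^2)$, its first derivatives are $O(h)$, and its second derivatives are bounded. Moreover,
$$Q_{\varphi\varphi}=\tilde\Omega\,\tilde U''+O(h)\ge-(1-\tau)-O(h).$$
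On the band $h\le C\varrho$. Hence $Q$ is $C^1$ in the plane, with zero gradient on the unit circle, and it is $C^\infty$ elsewhere.

In the orthonormal radial and tangential frame its Hessian is
$$\frac1{\|z\|^2}\begin{bmatrix}Q_{\varrho\varrho}-Q_\varrho&Q_{\varrho\varphi}-Q_\varphi\\Q_{\varrho\varphi}-Q_\varphi&Q_{\varphi\varphi}+Q_\varrho\end{bmatrix}.$$
The entries are bounded by a constant $C_1$. For small $\epsilon_*$ the last one is at least $-1+3\tau/4$. Put $K_1=C_1+4C_1^2/\tau$.

The band is contained in an annulus $1<\|z\|<1+d_*$, where $d_*\to0$ as $\epsilon_*\to0$. Choose a $C^1$ function $\Psi$ that vanishes on $[0,1]$, is smooth on $(1,\infty)$, and satisfies
$$0\le\Psi''\le K_1,\qquad\Psi''=K_1\ \text{on }(1,1+d_*),\qquad\Psi''=0\ \text{on }(1+2d_*,\infty).$$
Finally, define
$$f(z)=\tfrac12\|z\|^2+\Psi(\|z\|)+Q(z).$$

Off the unit circle, the choice of $K_1$ gives $\nabla^2f\succeq(\tau/2)I$, and $\nabla^2f$ is bounded by a constant depending only on $\vartheta$. A segment meets the circle at most twice and $\nabla f$ is continuous, so integration along segments proves (i). Since $\Psi'\le2K_1d_*$ and $\nabla Q=O(\epsilon_*)$, statement (ii) holds for small $\epsilon_*$.

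**Step 4: the run.** At the points of the run, $\tilde\Omega=1$. The derivative of $\frac12e^{2\varrho}+\Psi(e^\varrho)$ tends to $1$ uniformly on the annulus as $\epsilon_*\to0$. Within passage $j$, the variable $\varrho$ changes by $O(h_j^2)$. Hence, uniformly in $j$,
$$f=\text{const}_j+\varrho+\tilde U(\varphi)+o(1)\,h_j^2\qquad(\epsilon_*\to0)$$
at its points. For small $\epsilon_*$ all comparisons are preserved. The constructed triangles are therefore exactly the Nelder-Mead run for $f$.

We have $|Z_j|\to1$, $\varphi_j\to\infty$ and $\varphi_{j+1}-\varphi_j\to0$. The vertices of passage $j$ lie within $O(h_j)$ of $Z_j$. This proves (iii).

During passage $j\ge1$, property (U) gives
$$\operatorname{diam}S^{(k)}\asymp h(\varphi_j),\qquad k\asymp j\asymp\int_0^{\varphi_j}\frac{d\varphi}{h(\varphi)}.$$
Substitution of $H$ proves (iv).

Let $N_E(k)$ and $N_X(k)$ count the expansions and the exceptional operations. Then $t_2=N_E+N_X$, and Lemma 6 gives $N_X\le\vartheta t_1+O(1)$. Expansions double the area, contractions halve it, and reflections preserve it. The areas are bounded, so $N_E\le t_1+N_X+O(1)$. Therefore
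$$t_2(k)\le(1+2\vartheta)\,t_1(k)+O(1).$$
Since $t_1+t_2=k$ and $\kappa(1+2\vartheta)<1$, statement (v) follows. □

### 5.3 The range of the exponent

For runs satisfying (1), the range of $\beta$ in Theorem 1 cannot be enlarged. The descent estimate used below is of the type proved by Gao and Han [5].

**Proposition 1** *Let $f:\mathbb R^2\to\mathbb R$ be strongly convex. Suppose that a Nelder-Mead run does not converge to a point, that $\operatorname{diam}S^{(k)}\asymp k^{-\beta}$, and that $t_1(k)\ge\mu k$ for some $\mu>0$ and all large $k$. Then $1/2<\beta\le1$.*

*Proof* Consecutive triangles share a vertex, so summable diameters would imply convergence. Hence $\beta\le1$.

Let $\alpha$ be the modulus of strong convexity. Then $f(z_c)\le f_2-\frac\alpha8\|z_1-z_2\|^2$. A contraction point is the midpoint of $z_c$ and the better of $z_r,z_3$. It is therefore always accepted, so no shrink occurs, and its value is at most
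$$f_3-\frac\alpha{16}\|z_1-z_2\|^2-\frac\alpha8\|z_3-z_c\|^2\le f_3-\frac\alpha{16}(\operatorname{diam}S)^2.$$
The sum $f_1+f_2+f_3$ is nonincreasing and bounded below. Thus $\sum k^{-2\beta}$ converges over the contraction steps. These have positive lower density, so $2\beta>1$. □

## 6 Summary

We constructed strongly convex functions with Lipschitz gradient on which the planar Nelder-Mead method, started from a suitable triangle, travels around a level curve infinitely often. Their gradients can be arbitrarily close to that of $\|z\|^2/2$ while their condition numbers stay bounded. The diameters can decrease as fast as $1/k$.

For this class of functions, the infimum of the constants $\kappa$ for which (1) forces convergence to a point is at least $1$ by Theorem 1 and at most $6$ by [4]. We have not determined its exact value. The constant $L$ comes from a compactness argument and has not been estimated. Our functions are not twice differentiable on the limit circle, so the case of $C^2$ functions with positive definite Hessian is not settled here.

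## Appendix

The table describes the turn of Lemma 2. A pair $(a,b)$ stands for the point $au+bv$, at which $V=-b+1.6|a-\delta b|$. Coordinates are rounded to four decimals. The intervals contain the exact values of $V$ for all $\delta\in[-0.01,0.0548]$.

The initial vertices are $(0,0)$, $(r,-m)$ and $(-1,-1)$. Their values are $0$, a number in $[1.77,1.87]$, and a number in $[2.51,2.62]$.

| Step | $z_r$ | $V(z_r)$ | $z_{oc}$ or $z_e$ | Value |
|---|---|---|---|---|
| $\mathsf O_2$ | $(1.5931,\ 0.1569)$ | $[2.37,\ 2.40]$ | $(0.9448,\ -0.1323)$ | $[1.64,\ 1.66]$ |
| $\mathsf E$ | $(0.3517,\ 0.7108)$ | $[-0.22,\ -0.13]$ | $(0.2311,\ 1.4877)$ | $[-1.25,\ -1.09]$ |
| $\mathsf R_2$ | $(-0.7137,\ 1.6200)$ | $[-0.51,\ -0.33]$ | | |
| $\mathsf E$ | $(-0.4827,\ 3.1077)$ | $[-2.39,\ -2.06]$ | $(-0.7240,\ 4.6615)$ | $[-3.58,\ -3.09]$ |
| $\mathsf E$ | $(0.2208,\ 4.5292)$ | $[-4.53,\ -4.10]$ | $(0.6881,\ 5.9838)$ | $[-5.41,\ -4.78]$ |
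| $\mathsf E$ | $(-0.2670,\ 9.1576)$ | $[-8.88,\ -7.92]$ | $(-0.5161,\ 12.9926)$ | $[-12.38,\ -11.02]$ |
| $\mathsf E$ | $(0.8960,\ 14.3149)$ | $[-14.15,\ -12.65]$ | $(1.7060,\ 19.1417)$ | $[-18.10,\ -16.10]$ |

With $\rho=1/\sqrt{33}$, the exact form of (4) is
$$u'=\frac{-15+129\rho}{16}\,u+\frac{2623+9903\rho}{512}\,v,\qquad v'=\frac{2623-9903\rho}{512}\,u-\frac{15+129\rho}{16}\,v.$$
The constants in (5) are
$$d_0=\frac{32(129\rho-15)}{2623+9903\rho},\qquad d_1=\frac{2623-9903\rho}{32(15+129\rho)}.$$
The exact form of (12) is
$$\hat u=-\frac{7+75\rho}{32}\,u+\frac{93-531\rho}{128}\,v,\qquad\hat v=\frac{93+531\rho}{128}\,u+\frac{75\rho-7}{32}\,v.$$
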